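# NONDEGENERATE SEMIDEFINITE RELAXATIONS FOR POLYNOMIAL OPTIMIZATION ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a mixed semidefinite–quadratic program *regular* if the Jacobian of its Newton system is nonsingular at a solution. In two or more variables, the standard moment relaxations of order at least two are never both exact and regular. We show that every compact semialgebraic set, for every degree bound, has a sequence of semidefinite relaxations that is eventually exact and regular for each polynomial objective outside a hypersurface. The constraints do not depend on the objective, and no constraint qualification is needed. This follows from a necessary and sufficient condition for one relaxation to be exact and regular near a compact set of objectives on which the optimal value is analytic with Hessian of locally constant rank.

On $[-1,1]^n$, size $\exp(O(n\log n))$ suffices for all objectives of fixed degree with polynomially bounded coefficients and unit quadratic growth about a minimizer in $[-\frac12,\frac12]^n$. Size $\exp(\Omega(n))$ is necessary already for $2n-2$ such cubics, which a degenerate relaxation of size $O(n^2)$ solves exactly.

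## 1. Mixed Semidefinite–Quadratic Relaxations

We work in the setting of Haeberly [8]. A *mixed cone* $\mathcal K$, in a Euclidean space $\mathcal V$ with inner product $\bullet$, is a finite product of blocks of two kinds.

- A semidefinite block $\mathcal S^k_+\subset\mathcal S^k$ has size $k$ and carries the product $X\circ Z=(XZ+ZX)/2$.
- A quadratic block $\{(x_0,\bar x)\in\mathbb R^{k+1}\mid x_0\ge\|\bar x\|\}$ has size $k+1$ and carries the product $x\circ z=\mathbf{Arw}(x)z$, where
$$\mathbf{Arw}(x)=\begin{bmatrix}x_0&\bar x^T\\ \bar x&x_0I\end{bmatrix}.$$

The *size* $\nu$ of $\mathcal K$ is the sum of the sizes of its blocks. Arrow matrices identify $\mathcal K$ with a linear section of $\mathcal S^\nu_+$.

For a surjective linear map $A$, consider the program
$$\min\{C\bullet X\mid AX=b,\ X\in\mathcal K\}\tag{1.1}$$
and its Newton system
$$AX=b,\qquad A^*y+Z=C,\qquad X\circ Z=0.\tag{1.2}$$
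A *solution* is a triple satisfying (1.2) with $X,Z\in\mathcal K$. It is *strictly complementary* if $X+Z\in\operatorname{int}\mathcal K$.

Let $\mathcal L$ be the range of $A^*$. For $X\in\mathcal K$, let $\mathcal N_X$ be the span of $\{V\in\mathcal K\mid X\bullet V=0\}$; this is the space $\mathcal T_X^\perp$ of [8]. In a semidefinite block, $\mathcal N_X=\{V\mid VX=0\}$. For a strictly complementary pair, $\mathcal N_Z$ is the span of the smallest face containing $X$, so it depends only on $X$. Primal and dual nondegeneracy [1] are the two conditions
$$\mathcal N_X\cap\mathcal L=0,\qquad \mathcal N_Z\cap\mathcal L^\perp=0.\tag{1.3}$$

**Theorem 1.1** (Haeberly [8, Theorem 3.1]). *The Jacobian of (1.2) is nonsingular at a solution if and only if that solution is strictly complementary and satisfies (1.3).*

We call a program *regular* if it has such a solution. This is the hypothesis behind the local convergence and stability analysis of [2].

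**Lemma 1.2.** *A regular program has a unique optimal $X$ and a strictly feasible point. It remains regular under small changes of $C$, and its solution is analytic in $C$.*

*Proof.* If $X'$ is optimal, then $X'\bullet Z=0$, so $X'-X\in\mathcal N_Z\cap\mathcal L^\perp=0$. If there were no strictly feasible point, separation would give a nonzero $V\in\mathcal K\cap\mathcal L$ with $V\bullet X=0$, contrary to (1.3).

The implicit function theorem continues the zero of (1.2) analytically, with nonsingular Jacobian and with $X+Z\in\operatorname{int}\mathcal K$. Since $X\circ Z=0$, the elements $X+Z$ and $X-Z$ have the same square. Thus $X+Z=|X-Z|$, so $X$ and $Z$ are the positive and negative parts of $X-Z$ and lie in $\mathcal K$. □

Throughout, $S\subset\mathbb R^p$ is a compact semialgebraic set with more than one point, and
$$h(c)=\min_{x\in S}c\cdot x .$$

**Definition 1.3.** A *relaxation* of $S$ consists of $\mathcal K,A,b$ and a linear map $\pi:\mathcal V\to\mathbb R^p$ such that
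$$S\subset\pi\{X\in\mathcal K\mid AX=b\}.$$
It is *exact* at $c$ if (1.1) with $C=\pi^*c$ has value $h(c)$, and *regular* at $c$ if that program is regular. Its size is that of $\mathcal K$. It is *semidefinite* if it has no quadratic blocks.

The objective therefore enters only through $C$. All our results, including the lower bounds, refer to this model.

To minimize polynomials of degree at most $d$ over a compact semialgebraic set $T\subset\mathbb R^n$, we take
$$S=S_d(T)=\{(t^\alpha)_{1\le|\alpha|\le d}\mid t\in T\}$$
and identify $c$ with a polynomial without constant term.

*Remark 1.4.* The standard relaxations of $S_d(T)$ are the moment relaxations of Lasserre [12]. Under an archimedean hypothesis, Nie [13] proved that they are eventually exact if linear independence of the active gradients, strict complementarity and second order sufficiency hold at every global minimizer.

However, if $n\ge2$ and the order is at least two, they are never both exact and regular. Let $X$ be the feasible point given by a minimizer $t^*$, and put $u=t-t^*$. The identity
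$$(u_1u_2)^2-u_1^2\cdot u_2^2=0$$
gives a nonzero Gram matrix of the zero polynomial that annihilates the vector of monomials at $t^*$. This matrix lies in $\mathcal N_X\cap\mathcal L$. Kang [11] proves the same degeneracy for Boolean relaxations in quotient form, and gives conditions under which first order methods tolerate it.

Haeberly [8, Remark 1.1] observed that reformulating a program can destroy nondegeneracy. We ask when reformulation can create it, and at what cost. Kaibel and Walter [10] studied the analogous question for linear formulations of polytopes and proved exponential lower bounds. Helton and Nie [9] and Scheiderer [16] constructed exact formulations of smooth, positively curved convex semialgebraic bodies, without addressing degeneracy. For general $S$, no single relaxation need be exact for all objectives [15]. Our answers are in Section 4.

The next lemma gives the basic restriction on regular relaxations. At a fixed minimizer, the dual certificate must be a *linear* function of the objective.

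**Lemma 1.5.** *Let a relaxation be exact and regular at $c$. Let $x$ minimize $c$ over $S$, and let $X$ be feasible with $\pi X=x$. There are a subspace $\mathcal C\subset\mathbb R^p$ and a linear map $Z:\mathcal C\to\mathcal N_X$, with $Z(c')-\pi^*c'\in\mathcal L$, such that*
$$X\text{ is optimal for }c'\iff c'\in\mathcal C\text{ and }Z(c')\in\mathcal K .$$
*For every such $c'$, the point $x$ minimizes $c'$ over $S$.*

*Proof.* By exactness, $X$ is the optimal point for $c$, so $\mathcal N_X\cap\mathcal L=0$. Let $\mathcal C=\{c'\mid\pi^*c'\in\mathcal N_X\oplus\mathcal L\}$, and let $Z(c')$ be the first component of $\pi^*c'$. By strict feasibility, $X$ is optimal exactly when it has a complementary dual slack in $\mathcal K$, and that slack can only be $Z(c')$. The last assertion holds because every point of $S$ is the image of a feasible point. □

## 2. Active Manifolds and Coherence

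Let $G$ be the open set of objectives near which $h$ is analytic and $\nabla^2h$ has constant rank. Since $h$ is semialgebraic, the complement of $G$ lies in an algebraic hypersurface. Every minimizer is a supergradient of $h$, so each $c\in G$ has the unique minimizer
$$x(c)=\nabla h(c).$$

By the constant rank theorem, $x(\cdot)$ maps a small neighborhood of $c$ submersively onto an analytic manifold contained in $S$. Its germ $M_c$ at $x(c)$ is the *active manifold* of $c$. The generic existence of active manifolds in semialgebraic optimization is due to Bolte, Daniilidis and Lewis [4]. We prove the facts that we need. As usual, *Nash* means analytic and semialgebraic.

**Definition 2.1.** A set $\Omega\subset G$ is *coherent* if $M_c=M_{c'}$ whenever $c,c'\in\Omega$ and $x(c)=x(c')$.

Coherence can fail. Let $S$ be the union of the arcs $(t,t^2,0)$ and $(t,0,t^2)$, $|t|\le1$. The objectives $(0,1,2)$ and $(0,2,1)$ lie in $G$ and are both minimized at the origin, but their active manifolds are the two different arcs.

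**Lemma 2.2.** *Let $c\in G$.*

(i) *We have $x(c+a)=x(c)$ for all small $a$ normal to $M_c$ at $x(c)$.*

(ii) *There is $\gamma>0$ with $c\cdot x'-h(c)\ge\gamma\|x'-x(c)\|^2$ for all $x'\in S$.*

*Proof.* Every objective in the fiber of $x(\cdot)$ through $c$ is minimized over $M_c$ at $x(c)$, so it lies in the normal space. Near $c$ the fiber is a manifold of dimension $p-\dim M_c$, hence open in that space. This proves (i).

For some $L$ and all small $a$,
$$(c-a)\cdot x'\ge h(c-a)\ge h(c)-a\cdot x(c)-L\|a\|^2 .$$
Taking $a=s(x'-x(c))$ with a small fixed $s>0$ gives (ii). □

Every semialgebraic set is a finite disjoint union of Nash manifolds [3, §2.9].

**Lemma 2.3.** *Partition $S$ into finitely many Nash manifolds $S_i$. Let $G^*$ consist of the $c\in G$ near which $x(\cdot)$ takes values in a single $S_i$. Then $G^*$ is open and coherent, and its complement lies in an algebraic hypersurface.*

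*Proof.* Openness is clear. Off a hypersurface, the conditions $x(c)\in S_i$ define finitely many semialgebraic sets, and each differs from its interior by a set of dimension less than $p$. This gives the last assertion.

If $c\in G^*$ and $x(c)\in S_i$, then $M_c\subset S_i$. The fiber through $c$ has dimension $p-\dim M_c$ and lies in the normal space of $S_i$ at $x(c)$. Hence $\dim M_c=\dim S_i$, and $M_c$ is the germ of $S_i$ at $x(c)$. It therefore depends only on $x(c)$. □

**Lemma 2.4.** *A compact coherent set $\Omega$ has an open neighborhood $W\subset G$ such that $M=x(W)$ is an embedded Nash manifold and $x:W\to M$ is a submersion. The components of $M$ may have different dimensions.*

*Proof.* For $\xi\in x(\Omega)$, let $M^\xi$ represent the common active manifold of the objectives in $\Omega\cap x^{-1}(\xi)$. Some open neighborhood $W^\xi$ of these objectives is mapped submersively into $M^\xi$. Write $\Omega_\delta$ for the closed $\delta$–neighborhood of $\Omega$. By compactness, there are $\delta>0$ and an open set $O^\xi\ni\xi$ with $\Omega_\delta\subset G$ and
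$$\Omega_\delta\cap x^{-1}(O^\xi)\subset W^\xi .$$
Cover $x(\Omega)$ by finitely many $O^\xi$ and take the least of the corresponding $\delta$. Let $W$ be a finite union of open balls that contains $\Omega$ and lies in $\Omega_\delta\cap x^{-1}(\bigcup O^\xi)$. Then $M$ is semialgebraic, and each $M\cap O^\xi$ is an open subset of $M^\xi$. □

For Lemmas 2.5 and 3.2, fix such $W$ and $M$. Let $\Omega$ be *any* nonempty compact subset of $W$, and let $M_0$ be a compact neighborhood of $x(\Omega)$ in $M$. Write
$$\hat x=(1,x),\qquad f_c=(-h(c),c),$$
so that $f_c\cdot\hat x\ge0$ on $S$. The part of $S$ outside $M_0$ can be covered by a polyhedral cone.

**Lemma 2.5.** *There are finitely many $w_j\in\mathbb R^{p+1}$, with $f_c\cdot w_j>0$ for all $c\in\Omega$, such that every $x'\in S$ satisfies*
$$\hat x'=\theta\hat m+\sum_js_jw_j\quad\text{for some }m\in M_0\text{ and }\theta,s_j\ge0.\tag{2.1}$$

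*Proof.* Choose $\rho>0$ with $\Omega_{3\rho}\subset W$. The map $x:W\to M$ is open and $\Omega$ is compact. So there is $\sigma>0$ with the following property: if $c\in\Omega$ and $m\in M$ is within $2\sigma$ of $x(c)$, then $m$ is interior to $M_0$ in $M$, and $m=x(c')$ for some $c'$ with $\|c'-c\|\le\rho$.

Let $x'\in S$ be within $\sigma/2$ of $x(\Omega)$, and let $m$ be a nearest point of $M_0$. Then $v=x'-m$ is normal to $M$ at $m$, and $\|v\|\le\sigma/2$. If $v=0$, then (2.1) is trivial. Otherwise put
$$w=(0,v)+K\|v\|\hat m .$$
We claim that, for a constant $K>0$ independent of $x'$,
$$f_c\cdot w\ge\rho\|v\|\quad\text{for all }c\in\Omega.\tag{2.2}$$

Suppose first that $\|x'-x(c)\|\le\sigma$. Then $\|m-x(c)\|\le2\sigma$, and we may choose $c'$ as above. In the ball of radius $2\rho$ of the normal space at $m$, the set of $a$ with $x(c'-a)=m$ is nonempty and closed. It is open by Lemma 2.2(i), so it is the whole ball. Taking $a=2\rho v/\|v\|$ gives $(c'-a)\cdot v\ge0$. Hence $c\cdot v\ge\rho\|v\|$, and (2.2) holds for every $K\ge0$.

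In the remaining case $\|m-x(c)\|\ge\sigma/2$. By compactness, $f_c\cdot\hat m$ then has a uniform positive lower bound, so (2.2) holds once $K$ is large.

If $x'$ is within $\min(\sigma/2,1/K)$ of $x(\Omega)$, we use the decomposition $\hat x'=(1-K\|v\|)\hat m+w$. For all other $x'$ we take $\theta=0$ and $w=\hat x'$. By (2.2) and compactness, all these vectors $w$ lie in one cone
$$\{w\mid f_c\cdot w\ge\delta\|w\|\text{ for all }c\in\Omega\},\qquad\delta>0 .$$
Its unit vectors form a compact subset of the open set where all $f_c$ are positive. Cover them by finitely many simplices inside that open set, and let the $w_j$ be the vertices. □

## 3. Certificates and Their Regularization

We first factor the function $f_c\cdot\hat m$ through semidefinite cones, as in the theory of lifts [7]. The closest earlier identity that we know is Scheiderer's local one for hypersurfaces [16, Lemma 3.12]. Here many objectives can share a minimizer, so Lemma 1.5 requires a factorization that is linear in $f_c$.

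**Lemma 3.1.** *Let $\Gamma$ be an open convex cone in a finite dimensional space. Let $\Phi$ be a polynomial map that sends a compact set $T\subset\mathbb R^\ell$ into $\Gamma$. Then $\Phi$ is a finite sum $\sum_k\omega_kB_k$, where $B_k\in\Gamma$ and the $\omega_k$ are polynomials positive on $T$.*

*Proof.* Cover $\Phi(T)$ by the interiors of finitely many full dimensional simplices in $\Gamma$, with vertices $B_k$. For small $\epsilon>0$, these interiors also cover the image of $T$ under $\Phi-\epsilon\sum B_k$. Barycentric coordinates and a partition of unity give continuous functions $q_k\ge\epsilon$ on $T$ with $\Phi=\sum q_kB_k$.

Let $R$ be a linear right inverse of the map $(a_k)\mapsto\sum a_kB_k$. For a sufficiently close polynomial approximation $\tilde q$ of $q$, take $\omega=\tilde q+R(\Phi-\sum\tilde q_kB_k)$. □

Given a continuous map $\zeta:M_0\to\mathbb R^\ell$, we use the following abbreviations for $c\in\Omega$ and $m\in M_0$:
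$$f=f_c,\qquad z=\zeta(x(c)),\qquad z'=\zeta(m),\qquad u=z'-z .$$
A *linear certificate* consists of such a map $\zeta$, a polynomial map $\varphi$ with $\varphi(\zeta(m))=m$, and an identity
$$f\cdot\hat m=\tau(f)\|u\|^2+\sum_k\omega_k(z')\,u^TB_k(z,f)\,u\qquad(c\in\Omega,\ m\in M_0)\tag{3.1}$$
with finitely many terms, subject to three conditions:

- $\tau$ is linear, and $\tau(f_c)>0$ for $c\in\Omega$;
- $\omega_k$ is a polynomial, nonnegative on $\zeta(M_0)$ and positive on $\zeta(x(\Omega))$;
- $B_k(z,f)$ is a symmetric matrix, polynomial in $z$, linear in $f$, and positive definite for $c\in\Omega$.

**Lemma 3.2.** *The pair $(\Omega,M_0)$ has a linear certificate.*

*Proof.* We use the Artin–Mazur theorem [3, Theorem 8.4.4]: given a Nash map $\psi$ on a connected Nash manifold, there is a Nash diffeomorphism of the manifold onto an open subset of a nonsingular algebraic set, under which $\psi$ becomes a polynomial map.

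Pass to the graph of that polynomial map, and separate the finitely many components of $M$ by one further coordinate. For every Nash map $\psi$ on $M$, we obtain a Nash embedding $\zeta=(\psi,\dots)$ and finitely many polynomials $g_j$ that vanish on $\zeta(M)$ and whose gradients span its normal space at every point.

Apply this first to the inclusion of $M$, obtaining an embedding $\zeta^1$. The matrix with columns $\nabla g_j(\zeta^1(m))$ has locally constant rank, so its pseudoinverse is a Nash function of $m$. Apply the statement again, with $\psi$ consisting of $\zeta^1$ and the entries of this pseudoinverse, and keep the old $g_j$ among the new ones. Call the resulting embedding $\zeta$, and let $\varphi$ be the projection on the first $p$ coordinates. Since $c$ is normal to $M$ at $x(c)$, the pseudoinverse gives
$$(c,0)=\sum_j\lambda_j(z,c)\nabla g_j(z),$$
where the $\lambda_j$ are polynomial in $z$ and linear in $c$.

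By Taylor's formula,
$$g_j(z')-g_j(z)=a_j\cdot u,\qquad a_j=\nabla g_j(z)+R_j(z,z')u,$$
for symmetric polynomial matrices $R_j$. Thus $a_j\cdot u=0$ when $z,z'\in\zeta(M)$. Consequently
$$f\cdot\hat m=(c,0)\cdot u=u^TB^0u,\qquad B^0=-\sum_j\lambda_jR_j .$$

The matrix
$$H=\|u\|^2I-uu^T+\sum_ja_ja_j^T$$
is positive semidefinite and satisfies $Hu=0$. We claim that $B^0$ is positive definite on $\ker H$. If $u\ne0$, the kernel is $\mathbb Ru$, and $u^TB^0u=f\cdot\hat m>0$. If $u=0$, the kernel is the tangent space of $\zeta(M)$ at $z$. In that case the claim follows from Lemma 2.2(ii), by letting $m$ approach $x(c)$ along curves in $M$.

Let $\tau_0(f)=f\cdot(\hat x_1+\hat x_2)$ for two distinct points of $S$. Minimizers are unique, so $\tau_0(f_c)>0$. At each point of $\Omega\times M_0$, the claim shows that
$$B=B^0+K\tau_0(f)H\succ0$$
for all large $K$. This condition is open and monotone in $K$, so by compactness one $K$ works everywhere. We still have $f\cdot\hat m=u^TBu$.

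Choose $\tau=\delta\tau_0$, with $\delta>0$ so small that $B-\tau I\succ0$ on $\Omega\times M_0$. Regard $B-\tau I$ as a polynomial map of $z'$ into the space of symmetric matrices that are linear in $f$ and polynomial of bounded degree in $z$. Apply Lemma 3.1 with $T=\zeta(M_0)$ and with $\Gamma$ the cone of such matrices that are positive definite for all $c\in\Omega$. This gives (3.1). □

A linear certificate yields an exact and strictly complementary relaxation, which is in general degenerate. We remove the degeneracy with blocks of order two. If a primal block is a positive multiple of $(1,z_i)^T(1,z_i)$, complementarity forces the dual block to annihilate $(1,z_i)^T$. It thereby imposes a linear equation on the dual variables in which the unknown $z_i$ is a coefficient. Enough such equations force the dual solution to be the prescribed certificate. The idea of prescribing multipliers as functions of the primal point also underlies Fletcher's exact penalty function [6].

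**Proposition 3.3.** *Let $\Omega$ be a compact set of objectives with unique minimizers $x(c)$, all lying in a compact set $M_0\subset S$. Suppose that $(\Omega,M_0)$ has a linear certificate and that there are vectors $w_j$ as in Lemma 2.5. Then some semidefinite relaxation of $S$ is exact and regular at every $c\in\Omega$.*

*Let $D-2$ bound the degrees of $\varphi$, of the $\omega_k$, and of the $B_k$ in $z$. The size of the relaxation is polynomial in $p$, $\ell$, $\binom{\ell+D}{\ell}$, the number of terms in (3.1), and the number of vectors $w_j$.*

*Proof.* **Step 1: the initial blocks.** Let $J=\binom{\ell+D}{\ell}$. Choose a basis $r_1,\dots,r_J$ of the polynomials of degree at most $D$ whose members are positive on $\zeta(M_0)$ and sum to $1$. For example, add $1/J$ to a small multiple of each nonconstant monomial, and let the remaining basis element complete the sum to $1$.

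For each term of (3.1), and for $1\le i\le\ell$, $1\le j\le J$, define blocks
$$X_k(m)=\omega_k(z')\begin{bmatrix}1\\z'\end{bmatrix}\begin{bmatrix}1\\z'\end{bmatrix}^T,\qquad Z_k(c)=\begin{bmatrix}-z&I\end{bmatrix}^TB_k(z,f)\begin{bmatrix}-z&I\end{bmatrix},$$
$$X_{ij}(m)=r_j(z')\begin{bmatrix}1&z_i'\\z_i'&(z_i')^2\end{bmatrix},\qquad Z_{ij}(c)=\tau(f)\begin{bmatrix}z_i^2&-z_i\\-z_i&1\end{bmatrix}.$$
All are positive semidefinite, and $X(m)\bullet Z(c)=f_c\cdot\hat m$ by (3.1). For $m=x(c)$, every block pair is strictly complementary.

Let $\mathcal P$ be the span of the $X(m)$, $m\in M_0$. The upper left entries of the $X_{1j}(m)$ are the $r_j(z')$, so there is a linear map $\Pi$ with $\Pi X(m)=\hat m$. The subspace
$$\mathcal D=\{(V,f)\mid f\in\mathbb R^{p+1},\ V-\Pi^*f\in\mathcal P^\perp\}$$
contains every $(Z(c),f_c)$. We claim that
$$\mathcal P\cap\mathcal N_{Z(c)}=\mathbb R\,X(x(c)).\tag{3.2}$$

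An element $U\in\mathcal P$ is obtained by applying a linear combination $\Lambda$ of point evaluations to the entries of $X$, regarded as polynomials in $z'$. If $U\in\mathcal N_{Z(c)}$, then $U_{ij}$ annihilates $(-z_i,1)^T$. Therefore
$$U_{ij}=\Lambda(r_j)\begin{bmatrix}1&z_i\\z_i&z_i^2\end{bmatrix},\qquad\Lambda\big(r_j(z')(z_i'-z_i)\big)=0 .$$
The second equation, for all $i$ and $j$, gives $\Lambda(q)=\Lambda(1)q(z)$ whenever $\deg q\le D+1$. Together with the first, this gives $U=\Lambda(1)X(x(c))$. The reverse inclusion in (3.2) is clear.

**Step 2: splitting blocks.** We can write $Z(c)=\sum_{|\alpha|\le D}z^\alpha Y_\alpha f_c$ with fixed linear maps $Y_\alpha$. Introduce variables $\eta_\alpha\in\mathbb R^{p+1}$ for $|\alpha|\le D$, and consider the equations
$$\eta_0=f,\qquad\eta_{\alpha+e_i}=z_i\eta_\alpha\quad(|\alpha|<D,\ 1\le i\le\ell),\qquad V=\sum_\alpha Y_\alpha\eta_\alpha.\tag{3.3}$$
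In coordinates they take the form
$$\beta_e=z_{i(e)}\gamma_e,\qquad e=1,\dots,E,$$
where $\beta_e$ and $\gamma_e$ are linear forms in $(V,f,\eta)$ that do not depend on $z$. For the first and last groups in (3.3), we take $\gamma_e=0$ and $i(e)=1$.

Add one block of order two and one free variable $\sigma_e$ for each $e$. Fix $\epsilon>0$. Given $(V,f,\eta,\sigma)$, define $V'$ by
$$V'_e=\frac{V_{i(e)1}}{E+1}+\epsilon\begin{bmatrix}\sigma_e&-\beta_e\\-\beta_e&\gamma_e\end{bmatrix},\qquad V'_{i1}=V_{i1}-\sum_{i(e)=i}V'_e,\tag{3.4}$$
leaving the other blocks of $V$ unchanged. On the primal side, let $U^\sharp$ be $U$ with a copy of $U_{i(e)1}$ in each new block $e$. Then
$$U^\sharp\bullet V'=U\bullet V.\tag{3.5}$$

Let $\mathcal D'$ be the subspace of all $(V',f)$ arising from $(V,f)\in\mathcal D$ and arbitrary $\eta,\sigma$. The equations (3.3) are *not* imposed here. Put
$$\mathcal P'=\{(U',w)\mid U'\bullet V'=w\cdot f\text{ for all }(V',f)\in\mathcal D'\}.$$
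Every $f$ occurs in $\mathcal D'$, so on $\mathcal P'$ the vector $w$ is a linear function of $U'$. By (3.5), $(X(m)^\sharp,\hat m)\in\mathcal P'$.

For $c\in\Omega$, let $Z'(c)$ be the element (3.4) obtained from
$$V=Z(c),\qquad f=f_c,\qquad\eta_\alpha=z^\alpha f_c,\qquad\sigma_e=z_{i(e)}^2\gamma_e .$$
These values satisfy (3.3). So every block in (3.4) is a multiple of the corresponding $Z_{i1}(c)$. At $\epsilon=0$ all the multiples are at least $1/(E+1)$. By compactness, we may fix $\epsilon>0$ so that they are positive for all $c\in\Omega$. Then $X(x(c))^\sharp$ and $Z'(c)$ are strictly complementary.

**Step 3: the relaxation.** The variables are $U'\succeq0$ and $s\ge0$. The constraints say that $(U',w)\in\mathcal P'$ for some $w$, and that
$$w+\sum_js_jw_j=(1,\xi)\quad\text{for some }\xi\in\mathbb R^p .$$
These are affine conditions on $(U',s)$, and we write them as independent equations. Extend $w$ linearly to all $U'$, and let $\pi(U',s)$ consist of the last $p$ coordinates of $w+\sum s_jw_j$. By (2.1), this is a relaxation of $S$. Counting the equations (3.3) gives the stated bound on its size.

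Fix $c\in\Omega$ and put
$$\bar X=(X(x(c))^\sharp,0),\qquad\bar Z=(Z'(c),(f_c\cdot w_j)_j).$$
On the affine constraint space, $\bar Z\bullet(U',s)=c\cdot\xi-h(c)$. Hence $\bar Z-\pi^*c\in\mathcal L$, and $(\bar X,\bar Z)$ is a strictly complementary solution of value $h(c)$. It remains to verify (1.3).

**Step 4: primal nondegeneracy.** By linear duality, the elements of $\mathcal L$ are the pairs $(V',(f\cdot w_j)_j)$ with $(V',f)\in\mathcal D'$ and $f=(f_0,0)$. Suppose that such an element lies in $\mathcal N_{\bar X}$. Its inner product with $\bar X$ is $f_0$, so $f=0$.

Let $V'$ arise from $(V,0,\eta,\sigma)$. The blocks $V'_{i1}$ and $V'_e$ with $i(e)=i$ annihilate $(1,z_i)^T$. So does their sum $V_{i1}$, and hence so does the matrix multiplying $\epsilon$ in (3.4). This says that
$$\beta_e=z_{i(e)}\gamma_e,\qquad\sigma_e=z_{i(e)}\beta_e .$$
Thus (3.3) holds with $f=0$. It follows that $\eta=0$ and $V=0$, then that $\sigma=0$, and finally that $V'=0$.

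**Step 5: dual nondegeneracy.** Let $(U',s)\in\mathcal N_{\bar Z}\cap\mathcal L^\perp$. Since $f_c\cdot w_j>0$, we have $s=0$. Therefore $(U',w)\in\mathcal P'$ for a vector $w$ whose first coordinate is zero.

Both $U'_e$ and $U'_{i(e)1}$ are multiples of $(1,z_{i(e)})^T(1,z_{i(e)})$. Pairing with the element of $\mathcal D'$ for which only $\sigma_e$ is nonzero shows that their upper left entries agree. So the two blocks are equal, and $U'=U^\sharp$ for some $U\in\mathcal N_{Z(c)}$.

By (3.5), $U\bullet V=w\cdot f$ for all $(V,f)\in\mathcal D$. This means that $U\in\mathcal P$ and $w=\Pi U$. By (3.2), $U=\theta X(x(c))$ for some $\theta$. The first coordinate of $w$ is then $\theta$, so $\theta=0$ and $U'=0$. Theorem 1.1 now gives regularity. □

## 4. Main Results

Within the generic set $G$, the only obstruction to an exact and regular relaxation is failure of coherence.

**Theorem 4.1.** *Let $S$ be a compact semialgebraic set with more than one point, and let $\Omega\subset G$ be compact and nonempty. The following are equivalent.*

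(a) *Some mixed semidefinite–quadratic relaxation of $S$ is exact and regular on a neighborhood of $\Omega$.*

(b) *Some semidefinite relaxation of $S$ has this property.*

(c) *The set $\Omega$ is coherent.*

*Proof.* Assume (c), and choose $W$ by Lemma 2.4. Applying Lemma 2.5, Lemma 3.2 and Proposition 3.3 to a compact neighborhood of $\Omega$ in $W$ gives (b). Clearly (b) implies (a).

Assume (a), and let $c_0,c_1\in\Omega$ have the same minimizer $\xi$. A feasible $X$ with $\pi X=\xi$ is the optimal point for both objectives. Convex combinations of the two dual solutions give solutions along the segment $[c_0,c_1]$. They are strictly complementary to $X$, so the spaces in (1.3) do not change along the segment. By Theorem 1.1, the relaxation is regular on the whole segment.

By Lemma 1.2, the optimal point $X(c)$ is analytic near the segment, and on the segment $\pi X(c)=\xi$. The vector $\pi X(c)$ is a supergradient of the value of the relaxation. By exactness it equals $x(c)$ near both endpoints.

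Let $g=0$ be analytic equations for $M_{c_0}$ near $\xi$. The function $g(\pi X(c))$ is analytic on a connected neighborhood of the segment and vanishes near $c_0$. It therefore vanishes near $c_1$, which gives $M_{c_1}\subset M_{c_0}$. By symmetry the two germs are equal. □

**Theorem 4.2.** *Let $T\subset\mathbb R^n$ be a compact semialgebraic set with more than one point, and let $d\ge1$. There are semidefinite relaxations $\mathcal R_1,\mathcal R_2,\dots$ of $S_d(T)$ and an open set $G^*$ of objectives, whose complement lies in an algebraic hypersurface, with the following properties.*

(i) *On each compact subset of $G^*$, all but finitely many $\mathcal R_k$ are exact and regular, and their solutions project to the unique minimizer in $S_d(T)$.*

(ii) *For every objective of degree at most $d$, the values of the $\mathcal R_k$ converge to the minimum over $T$.*

*If $T$ is given by polynomial equations and weak inequalities, $G^*$ can be chosen to contain every objective with a unique global minimizer at which linear independence of the active gradients, strict complementarity and second order sufficiency hold.*

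*Proof.* Take $G^*$ from Lemma 2.3. Choose nonempty compact sets $\Omega_k\subset G^*$ whose interiors increase to $G^*$, and let $\mathcal R_k$ be given by Theorem 4.1 for $\Omega_k$. This proves (i).

The value $h_k$ of $\mathcal R_k$ is a concave function of the objective, and $h_k\le h$. Any $c$ is a convex combination $\sum\theta_ic_i$ of points of $G^*$ that are arbitrarily close to $c$. For large $k$, we have $h_k(c)\ge\sum\theta_ih(c_i)$. Continuity of $h$ gives (ii).

For the last assertion, consider the points of $T$ that have a given active set and independent active gradients. They form a Nash manifold. Use these manifolds as pieces of the partition in Lemma 2.3, and partition the rest of $T$ arbitrarily.

Let $c$ satisfy the stated conditions at $t^*$. The global minimizers of nearby objectives are close to $t^*$. By the implicit function theorem for the optimality conditions [5], they are unique, depend analytically on the objective, and lie in the same piece as $t^*$. Since the reduced Hessian is nonsingular, varying the linear terms already makes this dependence a submersion into that piece. Thus $h$ is analytic near $c$ with Hessian of constant rank, and $c\in G^*$. □

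Theorem 4.2 gives no bound on size for general $T$. For polynomially conditioned objectives on the cube, we can determine the necessary size up to a logarithmic factor in the exponent.

**Theorem 4.3.** *Fix $d\ge3$. Let $T=[-1,1]^n$ and $\kappa\ge n\ge2$. Let $\Omega$ consist of the objectives $q$ of degree at most $d$, with coefficients at most $\kappa$ in absolute value, for which some $t^*\in[-\frac12,\frac12]^n$ satisfies*
$$q(t)-q(t^*)\ge\|t-t^*\|^2\quad\text{on }T.$$

(i) *Some semidefinite relaxation of size $\kappa^{O(n)}$ is exact and regular at every member of $\Omega$. The implied constant depends only on $d$.*

(ii) *Every mixed relaxation that is exact and regular at the following $2n-2$ members of $\Omega$ has size at least $e^{(n-1)/18}$:*
$$\|t\|^2+(n-1)\,t_n^2(1\pm t_i),\qquad1\le i<n.\tag{4.1}$$

By contrast, the moment relaxation of order two has size $O(n^2)$ and is exact for the cubics (4.1), because $2(1\pm t_i)=(1\pm t_i)^2+(1-t_i^2)$. So the exponential size in (ii) is caused by the demand for regularity.

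*Proof.* For (i), we apply Proposition 3.3 with $M_0=S_d(T)$, with $\zeta$ recovering $t$, and with no vectors $w_j$. Let $F=q-q(t^*)$ be the polynomial with coefficient vector $f$. Since $z=t^*$ is an interior minimizer,
$$F(z')=u^TB^0u,\qquad B^0=\int_0^1(1-s)\nabla^2F(z+su)\,ds .$$
Choose $L=\kappa^{O(1)}$, $L\ge1$, that bounds both the norm of $B^0$ and its Lipschitz constant in $z'\in T$. Let $\tau_0(f)$ be the mean of $F$ over $T$, so that $\frac13\le\tau_0\le\kappa^{O(1)}$. We claim that
$$B=B^0+48L^4\tau_0(f)\,(\|u\|^2I-uu^T)\succeq\tfrac12I .$$

At $u=0$ we have $B^0\succeq I$, so the claim holds for $\|u\|\le1/(2L)$. For larger $u$, write $v=\alpha u/\|u\|+v'$ with $v'\perp u$. The growth condition gives
$$v^TBv\ge\alpha^2-2L|\alpha|\,\|v'\|+(4L^2-L)\|v'\|^2\ge\tfrac12\|v\|^2 .$$

Put $\tau=\tau_0/(4\max_\Omega\tau_0)$, so that $B-\tau I\succeq\frac14I$. Expand $B-\tau I$, as a polynomial in $z'$, in the tensor product Bernstein basis of degree $R\ge d$ in each variable. The $(R+1)^n$ basis polynomials $\omega_k$ are nonnegative on $T$ and positive in its interior. The coefficients $B_k$ are polynomial in $z$ and linear in $f$.

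On $[0,1]$, the Bernstein coefficients of $t^j$ are $\binom kj/\binom Rj=(k/R)^j+O(1/R)$ for $j\le d$. Hence the Bernstein coefficients of any monomial of total degree at most $d$ differ from its values at the grid points of $T$ by $O(1/R)$. The norms of the monomial coefficients of $B-\tau I$ sum to $\kappa^{O(1)}$. So all $B_k$ are positive definite for some $R=\kappa^{O(1)}$. We have obtained a linear certificate with $D=nR+2$, and $\binom{n+D}{n}=\kappa^{O(n)}$. This proves (i).

For (ii), we combine Lemma 1.5 with the classical argument that $\ell_1^n$ does not embed well in spaces of small matrices. For $a\in\mathbb R^{n-1}$, put
$$q_a(t)=\|t\|^2+(n-1)\,t_n^2\Big(1+\sum_{i<n}a_it_i\Big).$$
A feasible $X$ over $t=0$ is optimal for all the objectives (4.1). By Lemma 1.5, every $q_a$ lies in $\mathcal C$, and
$$Z(q_a)=Z_0+\sum_ia_iZ_i,\qquad Z_0\pm Z_i\in\mathcal K .$$
Regard these elements as symmetric matrices of order $\nu$. Then $Z_0\succeq0$, and $Z_i=Z_0^{1/2}H_iZ_0^{1/2}$ for symmetric matrices $H_i$ of norm at most one.

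For independent uniform signs $\varepsilon_i$, the matrix Rademacher inequality [17, Theorem 4.6.1] gives
$$\mathbb E\,\lambda_{\max}\Big(\sum\varepsilon_iH_i\Big)\le\Big(2\Big\|\sum H_i^2\Big\|\log\nu\Big)^{1/2}\le\sqrt{2(n-1)\log\nu}.$$
Let $\theta$ be any number larger than the right side. For some choice of signs, $Z(q_{-\varepsilon/\theta})\in\mathcal K$. Lemma 1.5 then shows that $q_{-\varepsilon/\theta}\ge0$ on $T$. Evaluating at $t=(\varepsilon,1)$, we get
$$0\le n+(n-1)\Big(1-\frac{n-1}\theta\Big),$$
so $\theta\ge(n-1)/3$. Hence $2(n-1)\log\nu\ge(n-1)^2/9$, which is (ii). □

Finally, the sequence in Theorem 4.2 cannot in general be replaced by one relaxation, even when an exact formulation exists. Nor can quadratic cones take the place of large semidefinite blocks.

**Proposition 4.4.** (i) *No mixed relaxation of $S_4([-1,1])$ is exact and regular for almost every objective.*

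(ii) *For each $n\ge2$ there is $\epsilon\in(0,\frac12]$ with the following property. Every mixed relaxation of $S_2([-1,1]^n)$ that is exact and regular on a neighborhood of*
$$\{t^TQt\mid\epsilon I\preceq Q\preceq I\}$$
*has a semidefinite block of order at least $n+1$.*

*Proof.* (i) By concavity, such a relaxation is exact for every objective. It is regular at some quartic with an interior minimizer $t^*$. By Lemma 1.5, the cone of objectives minimized at $t^*$ is a linear preimage of a semidefinite cone, so all its faces are exposed [14].

The map $q\mapsto(q-q(t^*))/(t-t^*)^2$ identifies this cone with the cone of quadratics nonnegative on $[-1,1]$. There $(1-t)^2$ spans an extreme ray. Let a linear functional be nonnegative on the cone and vanish at $(1-t)^2$. Testing it on $(1-t-\delta)^2$ as $\delta\downarrow0$ shows that it also vanishes at $1-t$. So the ray is not exposed, a contradiction.

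(ii) Suppose that for every $\epsilon\le\frac12$ there is such a relaxation whose semidefinite blocks have order at most $n$. For small $a$, let $X(a)$ be its optimal point for $\|t\|^2-2a\cdot t$. This point is analytic in $a$ and lies over $t=a$. Lemma 1.5 at $X(0)$ gives a linear map $Q\mapsto Z(Q)\in\mathcal N_{X(0)}$ on $\mathcal S^n$ with
$$a^TQa=\sum_kX_k(a)\bullet Z_k(Q),$$
where $k$ runs over the blocks. Let $\Phi_k(Q)$ be half the Hessian of the $k$th term at $a=0$. Then $\sum_k\Phi_k$ is the identity on $\mathcal S^n$. For $\epsilon I\preceq Q\preceq I$, each term is nonnegative and vanishes at $a=0$, so $\Phi_k(Q)\succeq0$.

If $X_k(0)=0$, strict complementarity gives $X_k(a)=0$ for small $a$, and so $\Phi_k=0$. Otherwise the rank of $\Phi_k$ is at most $\dim\mathcal N_{X_k(0)}$. This dimension is at most $1$ for a quadratic block and at most $n(n-1)/2$ for a semidefinite block. Thus every $\Phi_k$ is singular.

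By Carathéodory's theorem, after taking nonnegative multiples we may assume that there are at most $(\dim\mathcal S^n)^2$ maps $\Phi_k$. They satisfy $0\preceq\Phi_k(Q)\preceq Q$ for $\epsilon I\preceq Q\preceq I$, so they are bounded uniformly in $\epsilon$. Letting $\epsilon\to0$ along a subsequence, we write the identity as a sum of singular maps $\Phi$ with $0\preceq\Phi(Q)\preceq Q$ for all $Q\succeq0$.

For such a map, every $aa^T$ with $\|a\|=1$ is an eigenvector. The eigenvalue is continuous in $a$ and takes finitely many values, so it is constant. Hence $\Phi$ is a multiple of the identity. Being singular, it is zero, and the maps cannot sum to the identity. □

## References

1. F. Alizadeh, J.-P. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Mathematical Programming **77** (1997), 111–128.
2. F. Alizadeh, J.-P. Haeberly, and M. L. Overton, *Primal–dual interior–point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM Journal on Optimization **8** (1998), 746–768.
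3. J. Bochnak, M. Coste, and M.-F. Roy, *Real algebraic geometry*, Springer, Berlin, 1998.
4. J. Bolte, A. Daniilidis, and A. S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Mathematics of Operations Research **36** (2011), 55–70.
5. A. V. Fiacco, *Sensitivity analysis for nonlinear programming using penalty methods*, Mathematical Programming **10** (1976), 287–311.
6. R. Fletcher, *A class of methods for nonlinear programming with termination and convergence properties*, Integer and Nonlinear Programming (J. Abadie, ed.), North-Holland, Amsterdam, 1970.
7. J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research **38** (2013), 248–264.
8. J.-P. Haeberly, *Remarks on nondegeneracy in mixed semidefinite–quadratic programming*, manuscript, Fordham University, September 1998.
9. J. W. Helton and J. Nie, *Sufficient and necessary conditions for semidefinite representability of convex hulls and sets*, SIAM Journal on Optimization **20** (2009), 759–791.
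10. V. Kaibel and M. Walter, *Simple extensions of polytopes*, Mathematical Programming **154** (2015), 381–406.
11. S. Kang, *Benign degeneracy for first-order methods in exact Boolean moment–SOS relaxations*, arXiv:2610.20270, 2026.
12. J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM Journal on Optimization **11** (2001), 796–817.
13. J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Mathematical Programming **146** (2014), 97–121.
14. M. Ramana and A. J. Goldman, *Some geometric results in semidefinite programming*, Journal of Global Optimization **7** (1995), 33–50.
15. C. Scheiderer, *Spectrahedral shadows*, SIAM Journal on Applied Algebra and Geometry **2** (2018), 26–44.
16. C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, arXiv:2509.17121, 2025.
17. J. A. Tropp, *An introduction to matrix concentration inequalities*, Foundations and Trends in Machine Learning **8** (2015), 1–230.
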